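\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Sharp moment thresholds for Schr\"odinger--F\"ollmer importance
weights of boundary-vanishing densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

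\begin{document}
\maketitle

\begin{abstract}
We study how far the entropy estimate behind the total variation bounds of
Kaneko and Nakano extends to moments of the importance weight of the
Schr\"odinger--F\"ollmer sampler. The dimension is fixed, the drift is exact,
the grid has $n$ equal steps, and the target density vanishes to order
$\beta>0$ on the boundary of a bounded $C^2$ open set. Without regularization,
we find the exponential growth rate of every moment of order above one. All
moments stay bounded if and only if the support is convex, and the variance
grows exponentially in $n$ whenever the support is not contractible. Mixture
regularization with $\varepsilon_n=n^{-a}$, $a>0$, repairs the variance, which
becomes $n^{-\min\{a,1,(1+\beta)/2\}+o(1)}$ for every such support. For higher
moments there is a threshold. If $a\le\beta/2$, they all tend to one. If
$a>\beta/2$, every moment of order above two grows faster than any power of
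$n$, even for convex supports. We obtain the leading constant in the exponent
and the critical order inside the transition window.
\end{abstract}

\noindent\textbf{Keywords.} Schr\"odinger--F\"ollmer sampler; Euler--Maruyama
scheme; importance sampling; R\'enyi divergence; mixture regularization.

\medskip
\noindent\textbf{MSC 2020.} 65C05; 65C30; 60F10.

\section{Introduction and main results}\label{sec:intro}

The Schr\"odinger--F\"ollmer (SF) sampler \cite{Huang} discretizes a diffusion
that carries the origin to a target law $\mu(dx)=\rho(x)\dd x$ on $\R^d$ in a
fixed time $T$. Let $\gamma_t=\mathcal N(0,tI_d)$, with density $G_t$, and put
$\phi=\rho/G_T$. For $\varepsilon\in[0,1)$ and $Z\sim\gamma_1$, set
\[
\phi_\varepsilon=(1-\varepsilon)\phi+\varepsilon,\qquad
b_\varepsilon(t,x)=\nabla\log\E\bigl[\phi_\varepsilon(x+\sqrt{T-t}\,Z)\bigr].
\]
With $\Delta=T/n$, $t_i=i\Delta$ and independent copies $Z_i$ of $Z$, the
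sampler is
\begin{equation}\label{eq:euler}
Y_{i+1}=Y_i+\Delta\,b_\varepsilon(t_i,Y_i)+\sqrt\Delta\,Z_{i+1},\qquad Y_0=0 .
\end{equation}
Taking $\varepsilon>0$ is the mixture regularization of \cite{Huang,EN}. Each
run also produces the importance weight
\begin{equation}\label{eq:weight}
w_n^\varepsilon=\phi(Y_n)\exp\Bigl(-\sum_{i=0}^{n-1}
\Bigl[\sqrt\Delta\,b_\varepsilon(t_i,Y_i)\cdot Z_{i+1}
+\frac\Delta2|b_\varepsilon(t_i,Y_i)|^2\Bigr]\Bigr).
\end{equation}
It satisfies $\E[w_n^\varepsilon F(Y_n)]=\int F\dd\mu$ for bounded Borel $F$,
so it removes the biases of both discretization and regularization. Such
weights are used to correct diffusion samplers and to estimate normalizing
constants \cite{ZC,BRU}. The number $(q-1)^{-1}\log\E[(w_n^\varepsilon)^q]$ is
the R\'enyi divergence of order $q$ of the exact bridge to $\mu$, observed on
the grid, from the chain \eqref{eq:euler}.

Kaneko and Nakano \cite{KN} treat densities that vanish to order $\beta$ on a
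smooth boundary. They bound the entropy of \eqref{eq:weight}, with
$\phi_\varepsilon$ in place of $\phi$, by a Fisher information; a related
estimate is \cite[Theorem 3.2]{Koike}. This gives total variation rates under
the couplings $\varepsilon_n=n^{-1/2}$ for $\beta\ge1$ and
$\varepsilon_n\asymp n^{-\beta/(1+\beta)}$ for $\frac12<\beta<1$. Nearly
first-order rates for the output law are known when $\phi$ is smooth and bounded
away from zero \cite{WZ}, or with early stopping \cite{LY}. None of these
results controls a moment of order $q>1$. Hartmann and Richter \cite{HR} bound
the variance of path weights in terms of the deviation from the optimal drift,
but here that deviation is unbounded near the terminal time.

We ask which moments converge, and for which couplings. The following condition
is implied by \cite[Assumption 1.3]{KN}.

\begin{assumption}\label{ass}
Let $\beta>0$.
\begin{enumerate}
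\renewcommand{\labelenumi}{(\alph{enumi})}
\item The set $D=\{\rho>0\}$ is bounded and open, has $C^2$ boundary, and lies
locally on one side of it. It need not be connected.
\item Let $r$ be the signed distance to $\partial D$, positive in $D$. On $D$,
the density $\rho$ is locally Lipschitz,
$C^{-1}r^\beta\le\rho\le Cr^\beta$, and $|\nabla\rho|\le Cr^{\beta-1}$ a.e.
\end{enumerate}
\end{assumption}

Let $\Pi(x)$ be the set of points of $\overline D$ nearest to $x$. For
$\mathbf y=(y_0,\dots,y_K)$ and $\mathbf p=(p_1,\dots,p_K)$, define
\begin{equation}\label{eq:S}
S_q(\mathbf y,\mathbf p)=\sum_{k=1}^K\Bigl[(q-1)
\Bigl|y_{k-1}-y_k-\frac{p_k-y_k}k\Bigr|^2-q|y_{k-1}-y_k|^2\Bigr],
\end{equation}
\[
\Lambda_D(q)=\sup\bigl\{S_q(\mathbf y,\mathbf p):
K\ge1,\ y_0\in\overline D,\ y_k\in\R^d,\ p_k\in\Pi(y_k)\bigr\}\ge0 .
\]

Our first result shows that, without regularization, the moments are governed by
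the shape of the support.

\begin{theorem}[No regularization]\label{thm:zero}
Under Assumption~\ref{ass}, for every $q>1$,
\begin{equation}\label{eq:laplace}
\lim_{n\to\infty}\frac1n\log\E\bigl[(w_n^0)^q\bigr]
=\frac{\Lambda_D(q)}{2T}<\infty .
\end{equation}
Moreover:
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item If $D$ is convex, then $w_n^0\to1$ in $L^q$ for every $q<\infty$.
\item If $D$ is not convex, then $\Lambda_D(q)>0$ for all sufficiently large
$q$.
\item If $\overline D$ is not contractible, then $\Lambda_D(q)>0$ for
$q>1+6/\pi^2$. In particular, $\Var(w_n^0)$ grows exponentially in $n$.
\end{enumerate}
\end{theorem}

Thus a gap or a hole in the support makes the variance explode as the grid is
refined, although the drift is the one that gives zero variance in continuous
time. Our second result shows that regularization restores the second moment,
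and gives the threshold for all higher ones.

\begin{theorem}[Mixture regularization]\label{thm:main}
Under Assumption~\ref{ass}, let $\varepsilon_n=n^{-a+o(1)}$ with $a>0$. Write
$w_n=w_n^{\varepsilon_n}$ and
\[
L_n=\Bigl(\log\frac{n^{-\beta/2}}{\varepsilon_n}\Bigr)_+,\qquad
\lambda_n=\frac{L_n\log\log n}{\log n}.
\]
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item $\Var(w_n)=n^{-\alpha+o(1)}$, where
$\alpha=\min\{a,\,1,\,\frac{1+\beta}2\}$.
\item For every $q>2$,
\begin{equation}\label{eq:main}
\frac{\log\E[w_n^q]}{\log n}
=\Bigl(\frac{q(q-2)}4\,\lambda_n-\frac{1+\beta}2\Bigr)_++o(1+\lambda_n).
\end{equation}
If $q(q-2)\limsup_n\lambda_n<2(1+\beta)$, then $w_n\to1$ in $L^q$.
\end{enumerate}
\end{theorem}

Evaluating $\lambda_n$ gives three regimes.

\begin{corollary}\label{cor:regimes}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
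\item If $\varepsilon_n\asymp n^{-a}$ with $0<a\le\beta/2$, then $w_n\to1$ in
$L^q$ for every $q<\infty$.
\item If $\varepsilon_n\asymp n^{-a}$ with $a>\beta/2$, then $w_n\to1$ in $L^2$,
whereas for every $q>2$,
\[
\lim_{n\to\infty}\frac{\log\E[w_n^q]}{\log n\,\log\log n}
=\frac{q(q-2)}4\Bigl(a-\frac\beta2\Bigr).
\]
\item If $\varepsilon_n=n^{-\beta/2-\lambda/\log\log n}$ with $\lambda>0$, then
$w_n\to1$ in $L^q$ for $q<q_*$ and $\E[w_n^q]\to\infty$ for $q>q_*$, where
$q_*=1+\sqrt{1+2(1+\beta)/\lambda}$.
\end{enumerate}
\end{corollary}

For the couplings of \cite{KN}, the weight therefore converges in every $L^q$
when $\beta\ge1$. When $\frac12<\beta<1$, it converges in $L^2$ and in no higher
$L^q$. More generally, if $\beta<2$, no coupling covered by
Theorem~\ref{thm:main} has both the best variance exponent and a bounded moment
of order above two. Also, the total variation error of $Y_n$ is at most
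$\frac12\Var(w_n)^{1/2}$. For $0<\beta<1$ and $\varepsilon_n=1/n$, it is thus at
most $n^{-(1+\beta)/4+o(1)}$. This improves the exponent $\beta/(1+\beta)$ of
\cite{KN} and covers $\beta\le\frac12$; we do not claim that it is optimal for
the output law.

The large moments come from paths that cross a surface where the drift switches
abruptly, so that the frozen drift points the wrong way. For $\varepsilon=0$,
this surface consists of the points with several nearest points in
$\overline D$. For $\varepsilon>0$, it is the surface where the two parts of the
mixture have equal weight. That rare paths can dominate the variance in
importance sampling is well known \cite{GW}. The matching upper bound in
Lemma~\ref{lem:upper} follows the subsolution idea of Dupuis and Wang \cite{DW}.

\section{Factorization of the weight}\label{sec:factor}

From now on Assumption~\ref{ass} holds and $n$ is large. The underlying
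probability is $\Q$. Constants $c,C>0$ may depend on $d$, $T$, $\rho$,
$(\varepsilon_n)$ and the exponents at hand. Put $R(x)=\dist(x,D)$ and let $\nu$
be the inner unit normal. For small $s_0$, the map $(y,s)\mapsto y+s\nu(y)$ is a
diffeomorphism of $\partial D\times(-s_0,s_0)$ onto $\{|r|<s_0\}$. Its Jacobian
is bounded above and below, and $r=s$ is $C^2$ there \cite[Section 14.6]{GT}.
Since $r$ is also globally Lipschitz,
\begin{equation}\label{eq:flat}
|r(x)-(x-y)\cdot\nu(y)|\le C|x-y|^2\qquad(x\in\R^d,\ y\in\partial D).
\end{equation}
The function $\phi$ is bounded and continuous, and it also satisfies
Assumption~\ref{ass}(b).

We index the chain by the number of remaining steps: $x_k=Y_{n-k}$ and
$z_k=Z_{n-k+1}$. Let
\[
H_k(x)=\E\bigl[\phi(x+\sqrt{k\Delta}\,Z)\bigr],\qquad
H_k^\varepsilon=(1-\varepsilon)H_k+\varepsilon .
\]
For $k\ge1$, let $\pi_{k,x}$ be the probability law proportional to
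$\phi_\varepsilon(\eta)G_{k\Delta}(\eta-x)\dd\eta$, and let $m_k(x)$ be its
mean. Then
\[
x_{k-1}=x_k+\sqrt\Delta\,\bigl(g_k(x_k)+z_k\bigr),\qquad
g_k(x):=\sqrt\Delta\,\nabla\log H_k^\varepsilon(x)
=\frac{m_k(x)-x}{k\sqrt\Delta}.
\]
Abbreviate $g_k=g_k(x_k)$ and set, for $1\le K<n$,
\[
\omega_k=\frac{H^\varepsilon_{k-1}(x_{k-1})}{H^\varepsilon_k(x_k)}
e^{-g_k\cdot z_k-|g_k|^2/2},\qquad
W_K=\prod_{k=K+1}^n\omega_k,\qquad
V_K=\frac{\phi(x_0)}{H^\varepsilon_K(x_K)}
\prod_{k=1}^Ke^{-g_k\cdot z_k-|g_k|^2/2}.
\]
Since $H_n^\varepsilon(0)=1$, we have $w_n^\varepsilon=W_KV_K$. Each exponential
factor converts an Euler step into a Brownian step. Hence, for $F\ge0$,
\begin{equation}\label{eq:PK}
\E[W_KF(x_K)]=\int F\dd P_K,\qquad
P_K:=H_K^\varepsilon\,\gamma_{T-K\Delta},
\end{equation}
and $P_K$ is a probability measure. Write $\E_x$ for expectation given $x_K=x$.
Inserting the Gaussian transition densities gives
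\begin{equation}\label{eq:action}
\E_x[V_K^q]=\frac{(2\pi\Delta)^{-Kd/2}}{H_K^\varepsilon(x)^q}
\int\phi(y_0)^q\exp\Bigl(\frac{S_q(\mathbf y,\mathbf m)}{2\Delta}\Bigr)
\dd y_0\cdots dy_{K-1},
\end{equation}
where $y_K=x$ and $\mathbf m=(m_k(y_k))_{1\le k\le K}$.

We will also need the lower bound
\begin{equation}\label{eq:Hlower}
H_k(x)\ge c\,k^{-d/2}\bigl(r_+(x)+\sqrt\Delta\bigr)^\beta
\exp\Bigl(-\frac{(R(x)+3\sqrt\Delta)^2}{2k\Delta}\Bigr).
\end{equation}
To obtain it, integrate over a ball of radius $\sqrt\Delta$. Center the ball at
$x$ if $r(x)\ge2\sqrt\Delta$, and otherwise at $y+2\sqrt\Delta\,\nu(y)$, where
$y$ is a boundary point nearest to $x$.

The following lemma controls one factor of $W_K$ by the concentration of
$\pi_{k,x}$.

\begin{lemma}\label{lem:step}
Let $k\ge2$, $\eta\sim\pi_{k,x}$ and $\zeta=(\eta-m_k(x))/\sqrt{k\Delta}$. When
$x_k=x$ and $z_k=z$,
\begin{equation}\label{eq:mehler}
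\omega_k=\Bigl(1-\frac1k\Bigr)^{-d/2}
\E_\zeta\exp\Bigl(\frac{2\sqrt k\,\zeta\cdot z-|\zeta|^2-|z|^2}{2(k-1)}\Bigr).
\end{equation}
For $\sigma\ge1$, the following hold with $C_s$ depending only on $s$ and $d$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item If $s\in\R$, $\E e^{|\zeta|^2/\sigma^2}\le2$ and $k\ge C_s\sigma^2$, then
$\E[\omega_k^s\mid x_k=x]\le1+C_s\sigma^4/k^2$.
\item If $s\ge1$ and $|\zeta|\le\sigma$, then
$\E[\omega_k^s\mid x_k=x]\le\exp(C_s\sigma^2/k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $y\mapsto H^\varepsilon_{k-1}(y)G_\Delta(y-x)/H^\varepsilon_k(x)$
is the density at time $\Delta$ of a Brownian bridge of duration $k\Delta$ from
$x$ to $\eta$. That is, it is the density of
\begin{equation}\label{eq:bridge}
x+\sqrt\Delta\,\bigl(g_k(x)+k^{-1/2}\zeta+\sqrt{1-1/k}\,Z\bigr),
\end{equation}
with $Z$ independent of $\zeta$. Dividing by the Euler transition density gives
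\eqref{eq:mehler}.

(a) As $\zeta$ is centered, $\E|\zeta|^2\le\sigma^2$ and
$\E e^{v\cdot\zeta}\le e^{C\sigma^2|v|^2}$ for all $v$
\cite[Proposition 2.5.2]{V}. The second inequality bounds \eqref{eq:mehler} from
above, and Jensen's inequality bounds it from below. Together they give
\[
|\log\omega_k|\le C\sigma^2(1+|z|^2)/k .
\]
Now apply $|e^{st}-1-s(e^t-1)|\le C_st^2e^{(|s|+1)|t|}$ with $t=\log\omega_k$,
integrate in $z$, and use $\E[\omega_k\mid x_k]=1$.

(b) Discard the negative terms in the exponent of \eqref{eq:mehler}, apply
Jensen's inequality in $\zeta$, and integrate in $z$. The result is at most
$\exp(sd/k+2s^2\sigma^2/k)$.
\end{proof}

\section{Growth rates without regularization}\label{sec:zero}

In this section $\varepsilon=0$ and $q>1$.

\subsection{The variational problem}

Write $S_q=(q-1)\cB-q\cA$, where $\cA=\sum_k|y_{k-1}-y_k|^2$ and $\cB$ is the
other sum of squares in \eqref{eq:S}. Prolonging $(\mathbf y,\mathbf p)$ by
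repeating $(y_K,p_K)$ adds the nonnegative terms $(q-1)|p_K-y_K|^2/k^2$. We may
therefore also use infinite, eventually constant sequences in the definition of
$\Lambda_D$.

\begin{lemma}\label{lem:var}
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item Let $y_0\in\overline D$ and $p_k\in\conv\overline D$, and put
$\widetilde S=S_q(\mathbf y,\mathbf p)+(q-1)R(y_K)^2/K$. Then
$R(y_K)^2\le K\cA$ and $\widetilde S\le C-\cA/2$. If $p_k\in\conv\Pi(y_k)$ for
all $k$, then $\widetilde S\le\Lambda_D(q)+C/K$. Here $C$ does not depend on
$K$. The function $\Lambda_D$ is finite and continuous on $(1,\infty)$.
\item If $D$ is not convex, then $\Lambda_D(q)>0$ for large $q$.
\item If $\overline D$ is not contractible, then $\Lambda_D(q)>0$ for
$q>1+6/\pi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $v_k=y_k-y_0$. For $k\ge2$,
\[
|v_k-v_{k-1}|^2=\frac{|v_k|^2}k-\frac{|v_{k-1}|^2}{k-1}
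+\frac k{k-1}\Bigl|v_{k-1}-v_k+\frac{v_k}k\Bigr|^2 .
\]
Summing shows that $\cB+|v_K|^2/K\le\cA$ when all $p_k$ equal $y_0$. In
particular, $R(y_K)^2\le|v_K|^2\le K\cA$. In general
$\sum_k|p_k-y_0|^2/k^2\le2(\diam D)^2$, so the triangle inequality in $\ell^2$
gives $\cB+R(y_K)^2/K\le(\sqrt{\cA}+C)^2$. Hence $\widetilde S\le C-\cA/2$. Thus
$\Lambda_D$ is finite. It is a supremum of affine functions of $q$, so it is
convex and continuous.

If $p_k\in\Pi(y_k)$, prolongation gives
$S_q+(q-1)R(y_K)^2/(K+1)\le\Lambda_D(q)$, and so
$\widetilde S\le\Lambda_D(q)+(q-1)\cA/K$. Either $\widetilde S\le0$ or
$\cA\le2C$, and the claim follows in both cases. It extends to
$p_k\in\conv\Pi(y_k)$ because $S_q$ is convex in $\mathbf p$.

(b) Since $S_q=(q-1)(\cB-\cA)-\cA$, it suffices to find a sequence with
$\cB>\cA$. As $D$ is the interior of $\overline D$, the latter is not convex. By
the Bunt--Motzkin theorem \cite[Section 1.2]{Sch}, a closed set with unique
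nearest points is convex. So some $x$ has distinct $p,p'\in\Pi(x)$. Put
$e=p-p'$. For a large integer $m$, let $x'=x+e/m$ and $p''\in\Pi(x')$. Adding
$|x'-p''|^2\le|x'-p|^2$ and $|x-p|^2\le|x-p''|^2$ gives $e\cdot(p''-p)\ge0$,
whence $e\cdot(p''-p')\ge|e|^2$. Define
\[
(y_k,p_k)=
\begin{cases}
\bigl(p+\frac km(x-p),\,p\bigr),&0\le k\le m,\\
(x',p''),&m<k<3m,\ k-m\text{ odd},\\
(x,p'),&\text{all other }k>m .
\end{cases}
\]
The indices $k\le m$ contribute $-R(x)^2/m$ to $\cB-\cA$. An index $k>m$
contributes
\[
\frac{R(y_k)^2}{k^2}-\frac2k(y_{k-1}-y_k)\cdot(p_k-y_k).
\]
The first terms sum to $R(x)^2/m+O(m^{-2})$. The second terms vanish for $k>3m$.
For each of the $m$ pairs $(k,k+1)$ with $y_k=x'$, they add up to
$2e\cdot(p''-p')/(mk)+O(m^{-3})$. Thus
$\cB-\cA\ge2|e|^2/(3m)-O(m^{-2})>0$ for large $m$.

(c) For $p,p'\in\Pi(x)$, the sequence $y_0=p$, $(y_k,p_k)=(x,p')$ for $k\ge1$
gives
\begin{equation}\label{eq:twopoint}
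\Lambda_D(q)\ge(q-1)\Bigl(|p-p'|^2+\Bigl(\frac{\pi^2}6-1\Bigr)R(x)^2\Bigr)
-qR(x)^2 .
\end{equation}
If $x\notin\overline D$ and $(p-x)\cdot(p'-x)\le0$, then $|p-p'|^2\ge2R(x)^2$.
The right side is then at least $((q-1)\pi^2/6-1)R(x)^2$, as required.

Suppose that no such $x,p,p'$ exist. We apply the standard deformation argument
for distance functions without critical points \cite{Grove}. For
$x\notin\overline D$ and $p\in\Pi(x)$, the vector $v=p-x$ satisfies
$v\cdot(p'-x)>0$ for all $p'\in\Pi(x)$. Since $\Pi$ has closed graph, the same
$v$ has this property at nearby points. A partition of unity gives a smooth
field with this property on $\R^d\setminus\overline D$. Along its flow, $R$
decreases at a rate bounded below on each compact set $\{s_1\le R\le s_2\}$ with
$s_1>0$.

Fix $s_1\in(0,s_0)$. Multiply the field by a smooth nonnegative cutoff that
vanishes near $\overline D$ and equals one on $\{R\ge s_1\}$. The resulting flow
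fixes $\overline D$, and after a finite time it maps a given closed ball
containing $\overline D$ into $\{R\le s_1\}$. On that set $\Pi$ is single-valued
and continuous. So $\overline D$ is a retract of a ball, and is contractible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zero}}

\begin{proof}
Parts (ii) and (iii) are contained in Lemma~\ref{lem:var}. We prove
\eqref{eq:laplace} and (i).

Step 1.
Fix $k$ and let $x^{(n)}\to x$. By \eqref{eq:Hlower}, for each $\kappa>0$ the
mass that $\pi_{k,x^{(n)}}$ gives to $\{\eta:|\eta-x|\ge R(x)+\kappa\}$ tends to
zero. Therefore
\begin{equation}\label{eq:limitmean}
\text{every limit point of }m_k(x^{(n)})\text{ lies in }\conv\Pi(x).
\end{equation}

Take an admissible $(\mathbf y,\mathbf p)$. At the cost of an arbitrarily small
change in $S_q$, we may assume that $y_0\in D$ and $\Pi(y_k)=\{p_k\}$; for the
latter, move $y_k$ slightly toward $p_k$. Denote the value of $S_q$ by $S$, and
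prolong the sequence to a large length $K$. Given $\kappa>0$,
\eqref{eq:limitmean} provides balls $B_k$ around $y_k$, of radius less than
$\frac12$, with two properties: $\phi$ is bounded below on $B_0$, and for large
$n$ the exponent in \eqref{eq:action} is at least $(S-\kappa)/(2\Delta)$ on
$\prod_kB_k$. By Jensen's inequality, \eqref{eq:PK} and \eqref{eq:Hlower},
\[
\E[W_K^q\one_{B_K}(x_K)]\ge P_K(B_K)^q
\ge\exp\Bigl(-\frac{q(R(y_K)+1)^2}{2K\Delta}\Bigr).
\]
Since $H_K\le\|\phi\|_\infty$, we obtain
\[
\liminf_{n\to\infty}2\Delta\log\E[(w_n^0)^q]\ge S-\kappa-q(R(y_K)+1)^2/K .
\]
The point $y_K$ does not change under prolongation. Letting $\kappa\downarrow0$
and $K\to\infty$ proves the lower bound in \eqref{eq:laplace}.

Step 2.
Fix $K$. By \eqref{eq:PK}--\eqref{eq:Hlower},
\[
\E[W_KV_K^q]\le n^{C_K}\int_{\overline D\times\R^{dK}}
e^{\Phi_n(\mathbf y)/(2\Delta)}\dd\mathbf y,\qquad
\Phi_n=S_q(\mathbf y,\mathbf m)+\frac{q-1}K\bigl(R(y_K)+3\sqrt\Delta\bigr)^2 .
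\]
Lemma~\ref{lem:var}(a) gives $\Phi_n\le C-\cA/4$ for large $n$. So
$\int e^{\Phi_n}\dd\mathbf y$ is bounded, and $\Phi_n<0$ outside a fixed compact
set. Passing to convergent subsequences in that set, \eqref{eq:limitmean} and
Lemma~\ref{lem:var}(a) give $\limsup_n\sup\Phi_n\le\Lambda_D(q)+C/K$. Hence
\[
\limsup_{n\to\infty}2\Delta\log\E[W_KV_K^q]\le\Lambda_D(q)+C/K .
\]
Lemma~\ref{lem:step}(b) applies with $\sigma^2=Cn/k$, so
$\E[W_K^s]\le e^{C_sn/K}$ for $s\ge1$. For $q'>q$, H\"older's inequality gives
\[
\E[(w_n^0)^q]\le\E[W_KV_K^{q'}]^{q/q'}\,\E[W_K^s]^{1-q/q'},\qquad
s=\frac{q(q'-1)}{q'-q}.
\]
Let $n\to\infty$, then $K\to\infty$, then $q'\downarrow q$. This proves
\eqref{eq:laplace}.

Step 3.
Now let $D$ be convex. Fix $x$ and $k$, let $\Pi(x)=\{p\}$, and set
\[
J(t)=\int_Dr(\eta)^\beta
\exp\Bigl(-\frac{t|\eta-p|^2+2(\eta-p)\cdot(p-x)}{2k\Delta}\Bigr)\dd\eta .
\]
On $\overline D$, the function $r$ is concave and $(\eta-p)\cdot(p-x)\ge0$. For
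$\lambda>1$, the substitution $\eta=p+\lambda(\eta'-p)$ therefore yields
$J(\lambda^{-2})\le\lambda^{d+\beta}J(1)$. As $\phi\asymp r_+^\beta$, this means
that
\[
\int\exp\Bigl(\frac{(1-\lambda^{-2})|\eta-p|^2}{2k\Delta}\Bigr)
\pi_{k,x}(d\eta)\le C\lambda^{d+\beta}.
\]
Consequently, uniformly in $n$, $k$ and $x$,
\begin{equation}\label{eq:convex}
|m_k(x)-p|\le C\sqrt{k\Delta},\qquad
\E e^{\kappa|\zeta|^2/2}\le C_\kappa\quad(0<\kappa<1).
\end{equation}
So Lemma~\ref{lem:step}(a) applies with a constant $\sigma$ for all
$k\ge C_s\sigma^2$. For the remaining $k\ge2$, the exponent in
\eqref{eq:mehler} is at most $\frac\kappa2|\zeta|^2+\frac{1-\kappa}2|z|^2$,
because $(1+\kappa(k-1))(1+(1-\kappa)(k-1))\ge k$. Thus
$\omega_k\le C_\kappa e^{(1-\kappa)|z_k|^2/2}$. Taking $\kappa$ near one, we
conclude that $\sup_n\E[W_1^s]<\infty$ for every $s\ge1$.

For the last step, let $\Pi(x_1)=\{p\}$ and $R_1=R(x_1)/\sqrt\Delta$. We have
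$x_0=m_1(x_1)+\sqrt\Delta\,z_1$. If $x_0\in D$, convexity and \eqref{eq:convex}
give
\[
\frac{|x_0-x_1|^2}\Delta\ge R_1^2+\frac{|x_0-p|^2}\Delta
\ge R_1^2+|z_1|^2-C|z_1|,\qquad
\phi(x_0)\le C(r_+(x_1)+\sqrt\Delta)^\beta(1+|z_1|)^\beta .
\]
Together with \eqref{eq:Hlower}, this shows that
\[
V_1=\frac{\phi(x_0)}{H_1(x_1)}
\exp\Bigl(\frac{|z_1|^2}2-\frac{|x_0-x_1|^2}{2\Delta}\Bigr)
\le Ce^{C|z_1|+3R_1}.
\]
The measure $P_1$ is the law of $(1-\frac1n)\eta+\sqrt{\Delta(1-\frac1n)}\,Z$
with $\eta\sim\mu$, and at this point $R/\sqrt\Delta\le C+|Z|$. By
\eqref{eq:PK} and the Cauchy--Schwarz inequality,
\[
\E[(w_n^0)^q]\le C\,\E[W_1^{2q-1}]^{1/2}\,\E[W_1e^{6qR_1}]^{1/2}\le C .
\]

Step 4.
Since all moments are bounded, (i) follows from convergence in $L^1$. For large
fixed $K$, Lemma~\ref{lem:step}(a) gives $\E(W_K-1)^2\le e^{C/K}-1$. Also
\[
\E|w_n^0-W_K|=\int\E_x|V_K-1|\,P_K(dx).
\]
Let $x\in D$ and $k\le K$. As $n\to\infty$ and $x'\to x$, dominated convergence
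gives
\[
g_k(x')=\frac{\E[Z\phi(x'+\sqrt{k\Delta}\,Z)]}{\sqrt k\,H_k(x')}
\longrightarrow0 .
\]
So $V_K\to1$ for fixed $x_K=x$ and fixed $z_1,\dots,z_K$. Since $\E_xV_K=1$,
Scheff\'e's lemma gives $\E_x|V_K-1|\to0$. The same lemma shows that
$P_K\to\mu$ in total variation. The integrand is at most $2$, so the integral
tends to zero. Finally let $K\to\infty$.
\end{proof}

\section{Boundary asymptotics under regularization}\label{sec:reg}

In this section $\varepsilon=\varepsilon_n=n^{-a+o(1)}$, $q\ge2$ and
$c_q=q(q-2)/4$. Write $L=L_n$ and
\[
\ell=\log n,\qquad \ell_2=\log\log n,\qquad N=\ell+L\ell_2,\qquad
K=\bigl\lceil N/\sqrt{\ell_2}\,\bigr\rceil,\qquad \delta=\ell^5\sqrt\Delta .
\]
Then $N=(1+\lambda_n)\ell$, and
\begin{equation}\label{eq:scales}
L=O(\ell),\qquad L=o(K),\qquad K=o(N),\qquad
\ell/\sqrt{\ell_2}\le K\le C\ell\sqrt{\ell_2}.
\end{equation}
In particular $\log K\sim\ell_2$. We put $W=W_K$ and $V=V_K$. All error terms
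are uniform in the spatial variables and in $k$.

\subsection{The first $n-K$ steps}

The next lemma shows that the factor $W$ changes our estimates only by
$n^{o(1)}$.

\begin{lemma}\label{lem:bulk}
We have $|g_k(x)|\le C\sqrt{\ell/k}$ for all $x$ and $1\le k\le n$. For fixed
$s\in\R$ and $C_0>0$, the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item $\E[W^s]\le n^{o(1)}$.
\item If $0\le F_n\le n^{C_0}M_n$ and $\int F_n\dd P_K\le M_n$, then
$\E[W^sF_n(x_K)]\le n^{o(1)}M_n$.
\item If $P_K(B_n)\ge n^{-C_0}$, then
$\E[W^s\one_{B_n}(x_K)]\ge n^{-o(1)}P_K(B_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=k\Delta$, $\eta\sim\pi_{k,x}$ and $U=(\eta-x)/\sqrt\tau$. The density
of $U$ with respect to $\gamma_1$ is
$\phi_\varepsilon(x+\sqrt\tau v)/H_k^\varepsilon(x)$. Its numerator is at most
$\varepsilon+Cr_+(x)^\beta+C\tau^{\beta/2}|v|^\beta$. Its denominator is at
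least $\varepsilon$, and also at least $c\,r(x)^\beta$ if $r(x)\ge2\sqrt\tau$.
So the density is at most $C(1+\tau^{\beta/2}/\varepsilon)(1+|v|)^\beta$, and
\[
\E e^{|U|^2/4}\le A_k:=Ce^Lk^{\beta/2}.
\]
Jensen's inequality gives $|\E U|^2\le4\log A_k\le C\ell$. Since
$g_k(x)=\E U/\sqrt k$, the first claim follows.

Moreover $\zeta=U-\E U$ satisfies $\E e^{|\zeta|^2/8}\le A_k^2$. By Jensen's
inequality again, $\E e^{|\zeta|^2/\sigma_k^2}\le2$ with
$\sigma_k^2=C(1+L+\log k)$. By \eqref{eq:scales},
$\sup_{k>K}\sigma_k^2/k\to0$ and
\[
\sum_{k>K}\frac{\sigma_k^4}{k^2}\le C\,\frac{L^2+\log^2K}K=o(\ell).
\]
Successive conditioning and Lemma~\ref{lem:step}(a) prove (a).

Fix $\kappa\in(0,1)$. H\"older's inequality under the probability $W\dd\Q$,
together with (a) and \eqref{eq:PK}, gives
\[
\E[W^sF_n(x_K)]\le n^{o(1)}\|F_n\|_\infty^\kappa
\Bigl(\int F_n\dd P_K\Bigr)^{1-\kappa},\qquad
P_K(B_n)\le n^{o(1)}\,\E[W^s\one_{B_n}(x_K)]^{1-\kappa}.
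\]
As $\kappa$ is arbitrary, (b) and (c) follow.
\end{proof}

Let $\Gamma=\{\max_{k\le K}|z_k|\le\ell^2\}$. The bound on $g_k$ shows that
\begin{equation}\label{eq:local}
\max_{k\le K}|x_k-x_K|\le\ell^4\sqrt\Delta\quad\text{on }\Gamma .
\end{equation}
It also gives
$\E_x[V^{2q}]\le(C/\varepsilon)^{2q}\exp(C\sum_{k\le K}\ell/k)
\le e^{C\ell\ell_2}$. Since $\Q(\Gamma^c)\le CKe^{-\ell^4/4}$, the
Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:bad}
\sup_x\E_x\bigl[(1+V)^q\one_{\Gamma^c}\bigr]\le e^{-\ell^3}.
\end{equation}

\subsection{Three boundary lemmas}

Given $y\in\partial D$, write $\nu=\nu(y)$, and let
$u(x)=(y-x)\cdot\nu/\sqrt\Delta$ be the rescaled outward coordinate. We first
compare $D$ with its tangent half-space at $y$.

\begin{lemma}\label{lem:half}
Let $|x-y|\le2\delta$, $1\le k\le K$ and $u=u(x)$. Put
$\chi=(1-\varepsilon)H_k(x)/H_k^\varepsilon(x)\in(0,1)$. Then
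\begin{gather}
\log H_k(x)=-\frac\beta2\ell-\frac{u_+^2}{2k}+O(\ell_2),\qquad
\log\frac\chi{1-\chi}
=\log\frac{n^{-\beta/2}}\varepsilon-\frac{u_+^2}{2k}+O(\ell_2),
\label{eq:halfH}\\
g_k(x)=\chi\,\frac{u_+}k\,\nu+O\bigl(\sqrt{\ell_2/k}\bigr).\label{eq:halfg}
\end{gather}
\end{lemma}

\begin{proof}
Let $x'=x+\sqrt\Delta\,u_+\nu$ and $t=u_+/\sqrt k\le2\ell^5$. Then
$(x'-y)\cdot\nu\ge0$, with equality if $t>0$. Put $\eta_v=x'+\sqrt{k\Delta}\,v$
and $\psi(v)=\phi(\eta_v)e^{-tv\cdot\nu}$. Shifting the Gaussian variable gives
\[
H_k(x)=e^{-t^2/2}\int\psi\dd\gamma_1,\qquad
g_k(x)=\frac\chi{\sqrt k}(t\nu+\bar v),\qquad
\bar v=\frac{\int v\psi\dd\gamma_1}{\int\psi\dd\gamma_1}.
\]
For $|v|\le\ell^6$, we have $|\eta_v-y|\le C\ell^7\sqrt\Delta$, so by
\eqref{eq:flat},
\[
r(\eta_v)=(x'-y)\cdot\nu+\sqrt{k\Delta}\,v\cdot\nu+O(\ell^{14}\Delta).
\]
If $\phi(\eta_v)>0$, this forces $-tv\cdot\nu\le C\ell^{19}\sqrt\Delta\le1$.
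Hence $\psi(v)\le\ell^C\Delta^{\beta/2}$ for $|v|\le\ell^6$. For $|v|>\ell^6$,
we use $\psi(v)\le Ce^{|v|^2/8}$. On the set
$\{|v|\le1,\ \ell^{-5}\le v\cdot\nu\le2\ell^{-5}\}$, the same expansion gives
$r(\eta_v)\ge\frac12\ell^{-5}\sqrt\Delta$, while $tv\cdot\nu\le4$. Altogether,
\[
\ell^{-C}\Delta^{\beta/2}\le\int\psi\dd\gamma_1
\le\int e^{|v|^2/4}\psi\dd\gamma_1\le\ell^C\Delta^{\beta/2}.
\]
This proves \eqref{eq:halfH}. Jensen's inequality then gives
$|\bar v|^2\le C\ell_2$, which proves \eqref{eq:halfg}.
\end{proof}

When $L$ is large, the drift thus switches off near $u=\sqrt{2Lk}$. The next
lemma bounds the effect of this switch on the weight. Its last factor equals one
when $q=2$.

\begin{lemma}\label{lem:upper}
For $|r(x)|\le\delta$,
\[
H_K^\varepsilon(x)\,\E_x[V^q\one_\Gamma]
\le n^{-\beta/2+o(1)}\,e^{c_qL(2+\log K)} .
\]
\end{lemma}

\begin{proof}
Let $y$ be the boundary point nearest to $x$. By \eqref{eq:local}, on $\Gamma$
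all of $x_0,\dots,x_K$ lie in the closed ball $B$ of radius $2\delta$ around
$y$. Put $\bar L=L+\sqrt\ell$ and $\bar\theta_k=\sqrt{2\bar L/k}$, and define
\[
\Psi_0(u)=\bar\theta_1u_+,\qquad
\Psi_k(u)=\max_{0\le\theta\le\bar\theta_k}
\Bigl(\theta u-\frac{k\theta^2}2\Bigr)\quad(k\ge1).
\]
Fix $1\le k\le K$ and $x_k\in B$. Let $u=u(x_k)$ and $g=g_k(x_k)$, and let
$\theta=\min\{u_+/k,\bar\theta_k\}$ be the maximizer.

We claim that $0\le\chi u_+/k\le\theta$. Only the case
$t:=u/\sqrt k>\sqrt{2\bar L}$ needs an argument. There \eqref{eq:halfH} gives
$\chi\le e^{\bar L-t^2/2}$, and $te^{-t^2/2}$ decreases on $[1,\infty)$. So
$\chi t\le\sqrt{2\bar L}$, as claimed. By \eqref{eq:halfg}, it follows that
\begin{equation}\label{eq:sign}
g\cdot(g-\theta\nu)\le C\sqrt{\ell\ell_2}\,/k .
\end{equation}

We have $u(x_{k-1})=u-\nu\cdot(g+z_k)$. Since $\bar\theta_k$ decreases in $k$,
\[
\Psi_{k-1}(u(x_{k-1}))\ge\theta u(x_{k-1})-\frac{(k-1)\theta^2}2
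=\Psi_k(u)-\theta\nu\cdot(g+z_k)+\frac{\theta^2}2 .
\]
Integrating in $z_k$ and then using \eqref{eq:sign}, we get
\begin{align*}
&\E\Bigl[e^{-qg\cdot z_k-\frac q2|g|^2}\,
e^{-\frac q2\Psi_{k-1}(u(x_{k-1}))}\Bigm|x_k\Bigr]\\
&\qquad\le e^{-\frac q2\Psi_k(u)}
\exp\Bigl(\frac{q(q-1)}2\,g\cdot(g-\theta\nu)+\frac{q(q-2)}8\,\theta^2\Bigr)
\le e^{-\frac q2\Psi_k(u)}\exp\Bigl(\frac{c_qL+C\sqrt{\ell\ell_2}}k\Bigr).
\end{align*}
If $x_0\in B\cap D$, then \eqref{eq:flat} gives $u(x_0)\le C\delta^2/\sqrt\Delta$,
so $\Psi_0(u(x_0))\le1$. Hence
$\phi(x_0)^q\le C\delta^{q\beta}e^{-\frac q2\Psi_0(u(x_0))}$ for $x_0\in B$.
Bound $\one_\Gamma$ by $\prod_{k=0}^K\one_B(x_k)$ and apply the one-step
inequality for $k=1,\dots,K$. This gives
\[
H_K^\varepsilon(x)^q\,\E_x[V^q\one_\Gamma]
\le n^{-q\beta/2+o(1)}\,e^{-\frac q2\Psi_K(u(x))}\,e^{c_qL(1+\log K)} .
\]
Let $m=\min\{u(x)_+^2/(2K),L\}$. Then $\Psi_K(u(x))\ge m$. By \eqref{eq:halfH}
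and $\varepsilon\ge n^{-\beta/2}e^{-L}$, we also have
$H_K^\varepsilon(x)\ge n^{-\beta/2-o(1)}e^{-m}$. Divide by
$H_K^\varepsilon(x)^{q-1}$ and use $(q-1)m-\frac q2m=\frac{q-2}2m\le c_qL$.
\end{proof}

Paths that cross the switching surface at every step attain this growth.

\begin{lemma}\label{lem:lower}
Along those $n$ for which $L\ge\ell/\ell_2^2$, there are sets $B_n$ with
\[
P_K(B_n)\ge c\,n^{-(1+\beta)/2}e^{-L},\qquad
\inf_{x\in B_n}\E_x[V^q]\ge\exp\bigl(c_qL\ell_2-o(N)\bigr).
\]
\end{lemma}

\begin{proof}
Here $\varepsilon=n^{-\beta/2}e^{-L}$. Set $u_0=-2$ and
\[
u_k=\sqrt{2L}\Bigl(\sqrt k+(-1)^k\frac{q-1}{4\sqrt k}\Bigr),\qquad
\theta_k=\sqrt{\frac{2L}k},\qquad
e_k=1+\frac{\theta_k}k+\sqrt{\frac{\ell_2}k}\qquad(1\le k\le K).
\]
Let $B_n=\{y-\sqrt\Delta\,u\,\nu(y):y\in\partial D,\ |u-u_K|\le1\}$. Its volume
is at least $c\sqrt\Delta$, and $H_K^\varepsilon\ge\varepsilon$. This gives the
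first bound.

Fix $x\in B_n$ with base point $y$. Restrict the integral \eqref{eq:action} to
the tube
\[
|y_k-(y-\sqrt\Delta\,u_k\nu)|\le\sqrt\Delta,\qquad0\le k<K .
\]
The point $y_K=x$ satisfies the same inequality. Since $|u_k|\le\ell^2$,
Lemma~\ref{lem:half} applies at $y_1,\dots,y_K$. On the tube,
$\phi(y_0)\ge c\Delta^{\beta/2}$ by \eqref{eq:flat}, while
$H_K^\varepsilon(x)\le\ell^C\Delta^{\beta/2}$. The volume of the tube is
$(c\Delta^{d/2})^K$. So the factors other than the exponential contribute at
least $\ell^{-C}e^{-CK}=e^{-o(N)}$.

The exponent equals $\sum_{k\le K}s_k$, where
\[
s_k=\frac{q-1}2|\xi_k-g_k(y_k)|^2-\frac q2|\xi_k|^2,\qquad
\xi_k=\frac{y_{k-1}-y_k}{\sqrt\Delta}
=\frac{1+(-1)^k(q-1)}2\,\theta_k\nu+O(e_k).
\]
By \eqref{eq:halfg}, $s_k=O(\theta_k^2+e_k^2)$ for every $k$.

Let $K_1=\lfloor L/\ell_2^2\rfloor$ and let $k_0$ be a large constant. For
$k_0\le k\le K_1$, we have $L/k\ge\ell_2^2$, $u(y_k)>0$ and
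\[
\frac{u(y_k)^2}{2k}-L=(-1)^k\frac{(q-1)L}{2k}
+O\Bigl(\frac L{k^2}+\sqrt{\frac Lk}\Bigr).
\]
By \eqref{eq:halfH}, $\chi\le e^{-c\theta_k^2}$ for even $k$, and
$1-\chi\le e^{-c\theta_k^2}$ for odd $k$. Up to errors $O(e_k)$, the pair
$(\xi_k,g_k(y_k))$ is therefore $(\frac q2\theta_k\nu,\,0)$ for even $k$ and
$((1-\frac q2)\theta_k\nu,\,\theta_k\nu)$ for odd $k$. Hence, in this range,
\[
s_k=O(\theta_ke_k+e_k^2)+\frac Lk\times
\begin{cases}
-q^2/4,&k\text{ even},\\
3q^2/4-q,&k\text{ odd}.
\end{cases}
\]
The two coefficients have average $c_q$. By \eqref{eq:scales},
\[
\sum_{k\le K}(\theta_ke_k+e_k^2)=O\bigl(K+\sqrt\ell\,\ell_2^{3/2}\bigr)=o(N),
\qquad
\sum_{k<k_0}\theta_k^2+\sum_{K_1<k\le K}\theta_k^2=O(L\log\ell_2)=o(N).
\]
Since $\log K_1=\ell_2+O(\log\ell_2)$, we conclude that
$\sum_ks_k=c_qL\ell_2+o(N)$ on the tube.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
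In Steps 1 and 2 we show that, for $q\ge2$,
\begin{equation}\label{eq:upper}
\E|w_n-1|^q\le n^{o(1)}M_n,\qquad
M_n:=n^{-\alpha}+n^{-(1+\beta)/2}e^{c_qL(2+\log K)} .
\end{equation}

Step 1.
Let $F(x)=\E_x|V-1|^q$. We estimate $F$ on three regions, using \eqref{eq:bad}
outside $\Gamma$.

First let $r=r(x)>\delta$. On the ball $B(x,r/2)$, we have $\phi\asymp r^\beta$,
and $\phi$ is $Cr^{\beta-1}$-Lipschitz. For $k\le K$, the probability that
$\sqrt{k\Delta}\,|Z|>r/4$ is smaller than every power of $1/n$. So for
$x'\in B(x,r/4)$,
\[
\E\bigl[(1+|Z|)\,|\phi(x'+\sqrt{k\Delta}\,Z)-\phi(x')|\bigr]
\le C\sqrt{k\Delta}\,r^{\beta-1}.
\]
Since $\sqrt{k\Delta}\,\nabla H_k(x')
=\E[Z(\phi(x'+\sqrt{k\Delta}\,Z)-\phi(x'))]$, this gives
\begin{equation}\label{eq:interior}
|H_k(x')/\phi(x')-1|\le C\sqrt{k\Delta}/r,\qquad
|g_k(x')|\le C\sqrt\Delta/r .
\end{equation}
By \eqref{eq:local} and \eqref{eq:interior}, on $\Gamma$ we have
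\[
V=\frac{H_K(x)}{H_K^\varepsilon(x)}\exp\bigl(O(\ell^4\sqrt\Delta/r)\bigr).
\]
The ratio lies in $[0,2]$ and differs from one by at most
$C\varepsilon/H_K^\varepsilon(x)$. Thus $F\le C$ and
$H_K^\varepsilon F\le C(\delta^2r^{\beta-2}+\varepsilon)$ on this region. In
normal coordinates,
\begin{equation}\label{eq:collar}
\delta^2\int_{\{r>\delta\}}r^{\beta-2}\dd x
\le C\delta^2\Bigl(1+\int_\delta^{s_0}s^{\beta-2}\dd s\Bigr)
\le n^{-\alpha+o(1)} .
\end{equation}

Next, if $r(x)<-\delta$, then $V=0$ on $\Gamma$, so $F(x)\le2$. Here
$H_K^\varepsilon(x)\le2\varepsilon$.

Finally, the layer $\{|r|\le\delta\}$ has volume $O(\delta)$, and
$H_K\le C\delta^\beta$ on it. Hence
\begin{equation}\label{eq:outer}
P_K(r\le\delta)\le C(\delta^{1+\beta}+\varepsilon)\le n^{-\alpha+o(1)} .
\end{equation}
On the layer, $F(x)\le2+\E_x[V^q\one_\Gamma]$, and Lemma~\ref{lem:upper}
applies.

Adding the three contributions gives $\int F\dd P_K\le n^{o(1)}M_n$. Since
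$H_K^\varepsilon\ge\varepsilon$, we also have $\sup F\le n^CM_n$. By
Lemma~\ref{lem:bulk}(b),
\[
\E|w_n-W|^q=\E[W^qF(x_K)]\le n^{o(1)}M_n .
\]

Step 2.
We use the entropy bound of \cite[Section 2.2, Steps 2--3]{KN}, which reads as
follows. Let $f>0$ be a density with respect to $\gamma_{T'}$ such that
$f\in W^{1,1}_{\mathrm{loc}}$, $f\gamma_{T'}$ has an exponential moment, and
$I=\int|\nabla f|^2/f\dd\gamma_{T'}<\infty$. Then the bridge to $f\gamma_{T'}$
has relative entropy at most $\Delta I/2$ with respect to its Euler scheme with
uniform step $\Delta$.

Apply this with $T'=T-K\Delta$ and $f=H_K^\varepsilon$, which is smooth,
bounded, bounded below and Lipschitz. The scheme consists of the first $n-K$
steps of \eqref{eq:euler}, and the likelihood ratio is $W$. By
\eqref{eq:interior}--\eqref{eq:outer} and $|g_K|^2\le C\ell$,
\[
\E[W\log W]\le\frac12\int|g_K|^2\dd P_K\le n^{-\alpha+o(1)} .
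\]
For $\kappa>0$ and $0\le t\le n^\kappa$, Taylor's formula gives
$|t-1|^q\le2n^{\kappa(q-1)}(t\log t-t+1)$. By Lemma~\ref{lem:bulk}(a),
$\E[W^q\one_{\{W>n^\kappa\}}]$ is smaller than every power of $1/n$. As $\kappa$
is arbitrary, $\E|W-1|^q\le n^{-\alpha+o(1)}$. This proves \eqref{eq:upper}.

Step 3.
Since $L(2+\log K)=L\ell_2+o(N)$, the bound \eqref{eq:upper} gives the upper
bound in \eqref{eq:main} and the convergence statement in (ii). For the lower
bound, note that $\E[w_n^q]\ge1$. This suffices when $L<\ell/\ell_2^2$, because
then $\lambda_n<1/\ell_2$. Otherwise, Lemmas~\ref{lem:bulk}(c) and
\ref{lem:lower} give
\[
\log\E[w_n^q]\ge c_qL\ell_2-\frac{1+\beta}2\ell-o(N).
\]
Part (ii) follows.

Step 4.
Since $c_2=0$, \eqref{eq:upper} gives the upper bound in (i). It remains to
bound $\Var(w_n)$ from below, once for each of the three exponents in $\alpha$.

First, $\Var(w_n)\ge\Q(w_n=0)=\Q(Y_n\notin D)$. We have
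$P_K(r<-\delta)\ge c\varepsilon$, and $\Gamma$ is independent of $x_K$.
Lemma~\ref{lem:bulk}(c) with $s=0$ and \eqref{eq:local} give
$\Var(w_n)\ge n^{-a-o(1)}$.

Second, let $A_\pm=\{0<\pm r<\sqrt\Delta\}$. The reflection
$y+s\nu(y)\mapsto y-s\nu(y)$ maps $A_+$ onto $A_-$, has Jacobian bounded below,
and moves points by at most $2\sqrt\Delta$. Where $|z_1|\le\ell^{2/3}$, it
changes the Gaussian density of $x_0$ given $x_1$ by a factor $n^{o(1)}$. So
\[
\Q(Y_n\in A_+)\le n^{o(1)}\Q(Y_n\in A_-)+Ce^{-\ell^{4/3}/4}.
\]
Using $w_n\le2+(w_n-1)^2$ and $\Q(Y_n\in A_-)\le\Var(w_n)$, we obtain
\[
c\,n^{-(1+\beta)/2}\le\mu(A_+)=\E[w_n\one_{A_+}(Y_n)]
\le n^{o(1)}\Var(w_n)+Ce^{-\ell^{4/3}/4}.
\]
Thus $\Var(w_n)\ge n^{-(1+\beta)/2-o(1)}$.

Third, $\log\E[\phi(x+\sqrt{T/2}\,Z)]$ tends to $-\infty$ as $|x|\to\infty$, so
it is not subharmonic. Hence $\dv b_0\le-c$ on some compact box
$\mathcal Q\subset(0,T)\times\R^d$ with nonempty interior. Put
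\[
\Xi=\sum_{k=1}^n\one_{\mathcal Q}(T-k\Delta,x_k)\,(|z_k|^2-d).
\]
This is a sum of martingale differences, so $\E\Xi=0$ and $\E\Xi^2\le2dn$. Under
$w_n\dd\Q$, the chain is the exact bridge to $\mu$. Its steps are given by
\eqref{eq:bridge} with $\varepsilon=0$, and for these steps
$\E|\zeta|^2-d=k\Delta\dv b_0$. Under this law, the conditional mean of
$|z_k|^2-d$ given $x_k$ is therefore
\[
\Delta\cdot\bigl(\dv b_0+|b_0-b_\varepsilon|^2\bigr)(T-k\Delta,x_k).
\]
On $\mathcal Q$, we have $b_\varepsilon\to b_0$ uniformly, and the density
$H_kG_{T-k\Delta}$ of $x_k$ is bounded below. So $\E[(w_n-1)\Xi]\le-c$, and the
Cauchy--Schwarz inequality gives $\Var(w_n)\ge c/n$.
\end{proof}

\subsection{Triangular kernel densities}

Both kinds of blow-up occur in the example treated in \cite{EN,KN}.

\begin{corollary}
Let $d=1$, $m\ge2$, $h_0>0$ and $v_1<\dots<v_m$, with $v_{j+1}-v_j\ne2h_0$ for
all $j$. Put
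\[
\rho(x)=\frac1{mh_0}\sum_{j=1}^m\Bigl(1-\frac{|x-v_j|}{h_0}\Bigr)_+,\qquad
g=\max_j(v_{j+1}-v_j)-2h_0 .
\]
If $g<0$, then $w_n^0\to1$ in every $L^q$, $q<\infty$. If $g>0$, then
\[
\lim_{n\to\infty}\frac1n\log\Var(w_n^0)
\ge\Bigl(1+\frac{\pi^2}6\Bigr)\frac{g^2}{8T}.
\]
In both cases, $\varepsilon_n=n^{-a}$ with $a>0$ gives
$\Var(w_n)=n^{-\min\{a,1\}+o(1)}$. Moreover, $\E[w_n^3]\to1$ if $a\le\frac12$,
and $\log\E[w_n^3]\sim\frac34(a-\frac12)\log n\log\log n$ if $a>\frac12$.
\end{corollary}

\begin{proof}
The set $D$ is a finite union of intervals with disjoint closures, and $\rho$ is
piecewise linear. So Assumption~\ref{ass} holds with $\beta=1$. If $g<0$, then
$D$ is an interval and Theorem~\ref{thm:zero}(i) applies. If $g>0$, use
\eqref{eq:laplace} and \eqref{eq:twopoint} with $q=2$ at the midpoint of a
largest gap, where $R(x)=g/2$ and $|p-p'|=g$. The remaining claims follow from
Theorem~\ref{thm:main}.
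\end{proof}

\section{Concluding remarks and future directions}

The divergent moments found here are carried by rare paths, and they are
compatible with convergence in total variation. They obstruct guarantees based
on moments, such as mean square bounds in the case $q=2$ and Berry--Esseen
bounds in the case $q=3$. They do not by themselves force a large sample size
for accuracy in probability, which is governed by the typical size of the
logarithm of the weight \cite{CD}.

Two questions about thresholds remain. For nonconvex $D$, when
$\Lambda_D(q)=0$, Theorem~\ref{thm:zero} gives only subexponential growth, and
we do not know whether the moment stays bounded. Also, Theorem~\ref{thm:main}
covers only polynomially small $\varepsilon_n$. For a support that is not
contractible, the variance passes from convergence to divergence somewhere
between this range and $\varepsilon=0$, and we have not located that transition.

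Both lower bound constructions use the last steps of a uniform grid, where the
step is not small compared with the width of the region in which the drift
switches. It would be useful to know which graded grids remove the threshold
$\varepsilon_n=n^{-\beta/2}$.

\end{document}
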